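# Exact growth conditions for the orthogonal series estimator of the density-weighted average derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prakasa Rao (1995) proved that the orthogonal series estimator of the density-weighted average derivative, with $q(N)$ terms and $N$ observations, is consistent if $q(N)=o(N^{1/2})$. He left its limit law open. Under his assumptions we prove consistency for $q(N)=O(N)$, and strong consistency under a series condition that allows $q(N)=O(N/\log\log N)$. If the conditional second moment of the response is bounded and a nondegeneracy condition holds, the estimator, centred at its mean, is asymptotically normal for $q(N)=O(N^{3/4})$. Each growth condition is necessary for the conclusion to hold for all admissible distributions and bases. For Legendre polynomials, under smoothness and boundary conditions, we obtain a non-normal limit of hyperbolic secant type.

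*Keywords:* Density-weighted average derivative; Orthogonal series method; Consistency; Strong consistency; Asymptotic normality; Hyperbolic secant law

## 1. Introduction

Weighted average derivatives entered econometrics through the work of Stoker (1986), Powell et al. (1989) and Härdle and Stoker (1989) on index models. Prakasa Rao (1995) replaced the kernel in their approach by an orthogonal series. We determine how many terms that series may have.

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, with $EY^2<\infty$. Suppose that the density $f$ of $X$ and the function $g(x)=E(Y\mid X=x)$ are differentiable on $\mathbb R$, and that $E|f(X)g'(X)|<\infty$. The parameter is
$$\delta=E[f(X)g'(X)].$$
When $g(x)=F(\alpha+\beta x)$, it is a multiple of the coefficient $\beta$. Our basic conditions are the following.

(A1) $g(x)f^2(x)\to0$ as $x\to\pm\infty$.

(A2) $\{e_l\}$ is an orthonormal basis of $L^2(\mathbb R)$ whose members are differentiable with bounded derivatives, $f=\sum_la_le_l$, and $f_q=\sum_{l\le q}a_le_l$ satisfies $E|f_q'(X)-f'(X)|^2\to0$ as $q\to\infty$.

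By (A2), $Ef'(X)^2<\infty$. Hence $(f^2)'$ is integrable and $f$ is bounded. Integration by parts and (A1) give
$$\delta=-2E[Yf'(X)].\tag{1.1}$$
For $q=q(N)\to\infty$, the estimator is
$$\hat\delta_N=-\frac{2}{N(N-1)}\sum_{1\le i\ne j\le N}\ \sum_{l=1}^{q}Y_ie_l'(X_i)e_l(X_j).\tag{1.2}$$
Prakasa Rao (1995) assumed in addition that
$$\sup_{l,x}\{|e_l(x)|+|e_l'(x)|\}<\infty,\tag{1.3}$$
and proved consistency when $q^2(N)/N\to0$. Our positive results do not require (1.3). They are stated in terms of
$$D_q=\sup_x\sum_{l\le q}e_l'(x)^2,\qquad d_N=D_{q(N)}.$$
Under (1.3), $d_N=O(q(N))$. Two further conditions are used where indicated.

(A3) $E(Y^2\mid X)$ is bounded, and $E[\operatorname{var}(Y\mid X)f'(X)^2]>0$.

(A4) $fg$ is locally absolutely continuous and $(fg)'\in L^2(\mathbb R)$.

Under (A1), (A2) and (1.3), Theorems 1–4 give the following exact ranges.

| Property | Further conditions | Range of $q(N)$ |
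|---|---|---|
| Consistency | none | $O(N)$ |
| Consistency | (A4) | $o(N^2)$ |
| Strong consistency | none | $\sum_j\exp(-K2^j/q_j^*)<\infty$ for some $K$ |
| Normality of $\hat\delta_N-E\hat\delta_N$ | (A3) | $O(N^{3/4})$ |
| Normality of $\hat\delta_N-E\hat\delta_N$ | (A3), (A4) | $o(N)$ |

Here $q_j^*=\max\{q(N):2^j\le N<2^{j+1}\}$. "Exact" means that for every sequence outside the range, the property fails for some distribution and basis satisfying the assumptions.

The closest later work concerns particular smoothers and smooth models. Chesneau et al. (2014) obtained rates for a wavelet version of (1.2). Cattaneo et al. (2014) showed that the kernel estimator remains asymptotically normal for small bandwidths, where its quadratic part dominates, and Cattaneo et al. (2023) added Edgeworth expansions. Robins et al. (2016) proved normality for quadratic estimators whose kernels have bounded operator norms and concentrate along the diagonal. Huang et al. (2023) approximated general $U$-statistics by Gaussian quadratic forms under moment-ratio conditions.

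The two rows of the table that use (A4) parallel the kernel conditions $N^2h^3\to\infty$ and $Nh^3\to\infty$, and their sufficiency is routine. What is new, to our knowledge, is the other three ranges, the necessity of all five, and the limit law in Theorem 5. That theorem shows that small-bandwidth normality can fail for a classical basis.

## 2. Consistency of the estimator

Write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\|\cdot\|_p$ for Lebesgue norms. Constants $C,c_0>0$ may depend on the model and may change from line to line. Put
$$e=(e_1,\dots,e_q),\quad a=Ee(X),\quad c=E[Ye'(X)],\quad t_q=\langle c,e\rangle,$$
$$A_i=Y_ie'(X_i)-c,\qquad B_i=e(X_i)-a,\qquad \delta_q=E\hat\delta_N=-2E[Yf_q'(X)].$$
Expanding (1.2) gives the Hoeffding decomposition
$$\hat\delta_N-\delta_q=-\frac2N\sum_{i\le N}u_i-\frac{2R_N}{N(N-1)},\tag{2.1}$$
where
$$u_i=\langle a,A_i\rangle+\langle c,B_i\rangle=Y_if_q'(X_i)+t_q(X_i)+\delta_q,\qquad R_N=\sum_{i\ne j}\langle A_i,B_j\rangle .$$
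The two terms in (2.1) are uncorrelated. By the Cauchy–Schwarz inequality, $Yf_q'(X)\to Yf'(X)$ in $L^1$, so $\delta_q\to\delta$.

Orthonormality gives $E\langle v,B_1\rangle^2\le\|f\|_\infty|v|^2$ for every vector $v$. Hence
$$\operatorname{var}t_q(X)\le\|f\|_\infty|c|^2,\qquad ER_N^2\le2N^2\|f\|_\infty E[Y^2|e'(X)|^2]\le CN^2D_q.\tag{2.2}$$
The first bound on $ER_N^2$ also holds when only a subset of the coordinates is used.

Given $\eta>0$, choose $\psi\in C_c^\infty$ with $\|fg-\psi\|_1\le\eta$. Then $c=\int(fg-\psi)e'-\int\psi'e$, and Bessel's inequality yields
$$|c|\le\eta D_q^{1/2}+C_\eta\quad\text{for all }q.\tag{2.3}$$
Under (A4) we have $c=-\int(fg)'e$, so that
$$|c|\le\|(fg)'\|_2,\qquad t_q\to-(fg)'\ \text{ in }L^2(\mathbb R).\tag{2.4}$$

Finally, a function $\varphi$ with Lipschitz constant $L$ satisfies $\|\varphi\|_2^2\ge2\|\varphi\|_\infty^3/(3L)$. In particular (1.3) follows from its bound on the derivatives alone. On the span of $e_1,\dots,e_q$ we may take $L=D_q^{1/2}\|\varphi\|_2$, which gives
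$$\|\varphi\|_\infty\le2D_q^{1/6}\|\varphi\|_2 .\tag{2.5}$$

**Theorem 1.** *Assume (A1) and (A2). Then $E|\hat\delta_N-\delta|\to0$ if either* (a) *$d_N=O(N)$, or* (b) *(A4) holds and $d_N=o(N^2)$.*

**Proof.** The average of the variables $Y_if_q'(X_i)$, minus its mean, tends to zero in $L^1$. This follows from the law of large numbers and the $L^1$ convergence noted above. By (2.2), the rest of (2.1) has second moment $O(|c|^2/N+d_N/N^2)$. This tends to zero by (2.3) in case (a) and by (2.4) in case (b). ∎

For almost sure convergence we use Bernstein's inequality in the following form (Pinelis, 1994, Theorem 3.4). If $\xi_i$ are independent centred vectors in a Hilbert space with $|\xi_i|\le L$ and $\sum_{i\le n}E|\xi_i|^2\le V_0$, then
$$P\Big(\max_{N\le n}\Big|\sum_{i\le N}\xi_i\Big|\ge x\Big)\le2\exp\Big\{-\frac{x^2}{2(V_0+Lx/3)}\Big\}.\tag{2.6}$$
Let $\Delta_j=\max\{d_N:2^j\le N<2^{j+1}\}$. The next condition is of the type used by Prokhorov (1959) for sums of independent variables.

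**Theorem 2.** *Assume (A1), (A2) and*
$$\sum_j\exp(-K2^j/\Delta_j)<\infty\quad\text{for some }K>0.\tag{2.7}$$
*Then $\hat\delta_N\to\delta$ almost surely. In particular, this holds if $d_N=O(N/\log\log N)$.*

**Proof.** Consider the block $2^j\le N<n=2^{j+1}$. Put $Q=q_j^*$ and $\Delta=\Delta_j=D_Q$. By (2.7), $\Delta\le n$ for large $j$. We treat the three random terms of (2.1) separately.

*Step 1: the term $\langle a,\bar A_N\rangle$, where $\bar A_N=N^{-1}\sum_{i\le N}A_i$.* Work in $\mathbb R^Q$ and split $Y_ie'(X_i)$ according to whether $|Y_i|\le\Delta^{1/2}$.

After centring, the truncated vectors have norm at most $2\Delta$ and second moment at most $\Delta EY^2$. By (2.6), for a large constant $C$, their partial sums up to $n$ exceed $Cn$ in norm with probability at most $2e^{-Kn/\Delta}$. This is summable in $j$. The remaining vectors have norm at most $Y_i^2$. The Borel–Cantelli lemma and the strong law therefore give $\limsup|\bar A_N|<\infty$ almost surely.

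Each fixed coordinate of $\bar A_N$ tends to zero almost surely, and $\sum a_l^2<\infty$. Hence $\langle a,\bar A_N\rangle\to0$ almost surely.

*Step 2: the term $N^{-1}\sum_{i\le N}\{t_q(X_i)-Et_q(X)\}$.* We chain over $q\le Q$. Let $F(q)=\|t_q\|_2^2=\sum_{l\le q}c_l^2$ and $s^2=F(Q)$. We may suppose $s>0$. For $r\ge0$, let $[q]_r$ be the least $q'\ge0$ with
$$\lfloor2^rF(q')/s^2\rfloor=\lfloor2^rF(q)/s^2\rfloor .$$
Put $[q]_{-1}=0$ and $t_0=0$. Then $t_q=\sum_{r\ge0}(t_{[q]_r}-t_{[q]_{r-1}})$, a finite sum.

At level $r$ there are at most $2^r+1$ different increments $\varphi$, and each has $\|\varphi\|_2^2\le2^{1-r}s^2$. By (2.3), $\Delta^{1/6}s\le Cn^{2/3}$. So (2.5) and (2.6) give, for $\varepsilon>0$,
$$P\Big(\max_{N\le n}\Big|\sum_{i\le N}\{\varphi(X_i)-E\varphi(X)\}\Big|\ge\varepsilon n2^{-r/4}\Big)\le2\exp(-2^{r/4}\mu_j),$$
where $\mu_j=c_0\min(\varepsilon^2n/s^2,\ \varepsilon n^{1/3})$. Summing over increments and levels, we get for $\mu_j\ge1$
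$$P\Big(\max_{q\le Q}\max_{N\le n}\Big|\sum_{i\le N}\{t_q(X_i)-Et_q(X)\}\Big|\ge7\varepsilon n\Big)\le Ce^{-\mu_j}.$$
Taking $\eta$ small in (2.3) shows that $\mu_j\ge\min(Kn/\Delta,\ c_0\varepsilon n^{1/3})$ for large $j$. Thus the bounds are summable for every $\varepsilon$, and the term tends to zero almost surely.

*Step 3: the term $R_N/N^2$.* We use the Rademacher–Menshov argument. In the block, $q(N)$ takes at most $2^j$ values, which cut $\{1,\dots,Q\}$ into at most $2^j$ consecutive groups. Each set $\{1,\dots,q(N)\}$ is a disjoint union of at most $j+1$ dyadic runs of groups.

For such a run $I$, let $R_N(I)$ be $R_N$ computed from the coordinates in $I$. It is a martingale in $N$, so Doob's inequality and (2.2) give
$$E\max_{N\le n}R_N(I)^2\le Cn^2\sum_{l\in I}E[Y^2e_l'(X)^2].$$
The runs at each of the $j+1$ dyadic levels are disjoint. Hence the maximum of $R_N^2/N^4$ over the block has mean at most $C(j+1)^2\Delta/n^2$, which is summable in $j$.

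The three steps and $\delta_q\to\delta$ prove the first assertion. If $d_N=O(N/\log\log N)$, the terms in (2.7) are eventually at most $j^{-K/C}$, which proves the second. ∎

## 3. Limiting behaviour of the estimator

Under (A2) and (A3), $Yf_q'(X)\to Yf'(X)$ in $L^2$. Moreover,
$$Eu_1^2\ge E\operatorname{var}(u_1\mid X_1)=E[\operatorname{var}(Y\mid X)f_q'(X)^2],$$
and the right side has a positive limit. By (2.2), the term $R_N$ in (2.1) is therefore negligible in mean square, relative to the linear term, whenever $d_N=o(N)$.

The variance of $t_q(X)$ may diverge, however, so the central limit theorem for the linear term requires an argument. Put
$$V=4E\big[\{(Y-g(X))f'(X)-f(X)g'(X)+\delta\}^2\big].\tag{3.1}$$
This is the asymptotic variance found by Powell et al. (1989) for the kernel method.

**Theorem 3.** *Assume (A1)–(A3).*

(a) *If $d_N=O(N^{3/4})$, then $(\hat\delta_N-E\hat\delta_N)/(\operatorname{var}\hat\delta_N)^{1/2}$ converges in law to $\mathcal N(0,1)$.*

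(b) *If (A4) holds and $d_N=o(N)$, then $N^{1/2}(\hat\delta_N-E\hat\delta_N)$ converges in law to $\mathcal N(0,V)$.*

**Proof.** (a) By (2.3) and (2.5),
$$\|t_q\|_\infty\le2\eta\,d_N^{2/3}+2C_\eta\,d_N^{1/6}$$
for every $\eta>0$. Hence $\|t_q\|_\infty=o(N^{1/2})$.

Write $u_1=w_N+t_q(X_1)$, where $w_N=Y_1f_q'(X_1)+\delta_q$ converges in $L^2$. Fix $\varepsilon>0$. For large $N$, on the event $|u_1|>\varepsilon(NEu_1^2)^{1/2}$ we have $|t_q(X_1)|\le|u_1|/2$, and so $|u_1|\le2|w_N|$. This event has probability at most $1/(\varepsilon^2N)$, and $\{w_N^2\}$ is uniformly integrable. Since $Eu_1^2$ is bounded below, Lindeberg's condition holds.

(b) By (2.4) and the boundedness of $f$, $u_1$ converges in $L^2$ to $Y_1f'(X_1)-(fg)'(X_1)+\delta$. This limit has variance $V/4$, and the ordinary central limit theorem applies. ∎

Under (1.3) and (A3), part (a) answers the question of Prakasa Rao (1995, Section 3) for every sequence $q(N)$ allowed by his theorem.

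## 4. Necessity of the growth conditions

Fix three $C^\infty$ functions:

- $b$, supported in $[1/3,2/3]$, with $\int b=0$ and $\int b^2=1$;
- a density $\rho$, supported in $[0,1]$ and equal to $1$ on $[1/3,2/3]$;
- $\vartheta\ge0$, supported in $[0,2]$, with $\sum_{i\in\mathbb Z}\vartheta(x+i)^2=2$.

The functions $\vartheta_\nu(x)=\vartheta(x)\cos(2\pi\nu x)$, $\nu=1,2,\dots$, are orthonormal and orthogonal to $\vartheta$. Put $b_i(x)=b(x+i)$ for $i\ge1$. All our densities vanish on $(-\infty,0]$, so the $b_i$ contribute nothing to (1.2).

The estimator depends only on the span of $e_1,\dots,e_q$. We can therefore hide a steep function among many flat ones by an orthogonal transformation. This device is familiar from the construction of uniformly bounded bases (Olevskii, 1975).

**Lemma.** *Let $f$ be a $C^1$ density with bounded derivative, vanishing on $(-\infty,0]$. Let $\varphi_k$ be orthonormal $C^1$ functions, orthogonal to $f$ and to all $b_{2i}$. Suppose that, for integers $m_k\to\infty$,*
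$$\|\varphi_k'\|_\infty\le Cm_k^{1/2},\qquad\sum_km_k^{1/2}\Big|\int\psi\varphi_k\Big|<\infty\quad(\psi\in C_c^\infty).$$
*Let $Q_0=1$, and let $Q_k$ be integers with*
$$Q_k\ge Q_{k-1}+m_k+k.\tag{4.1}$$
*Then there is a basis satisfying (A2) and (1.3), with $f_q=f$ for all $q$, that has the following property. The span of $e_1,\dots,e_{Q_k}$ has an orthonormal basis consisting of $f/\|f\|_2$, the functions $\varphi_1,\dots,\varphi_k$, some of the $b_{2i}$, and functions $\chi_j$ with $\sum\|\chi_j'\|_\infty^2\le k$.*

**Proof.** Take a sequence in $C_c^\infty$ that is dense in $L^2$. Project it onto the orthogonal complement of $f$, the $\varphi_k$ and the $b_{2i}$. By the summability assumption, the projections are $C^1$ with bounded derivatives. Gram–Schmidt orthonormalization gives a basis $\chi_1,\chi_2,\dots$ of that complement with the same property. Let $n_j=\lceil\|\chi_j'\|_\infty^2\rceil$.

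For $\varphi=\varphi_k$ with $m=m_k$, or $\varphi=\chi_j$ with $m=n_j$, form a *block* as follows. Take $\varphi$ and the first $m-1$ unused functions $b_{2i}$. Apply to them an orthogonal matrix whose column for $\varphi$ has all entries $m^{-1/2}$. Since the $b_{2i}$ have disjoint supports, the resulting $m$ functions have derivatives bounded by $C+1+\|b'\|_\infty$.

Start with $e_1=f/\|f\|_2$. At stage $k$, append the block of $\varphi_k$. Next append the block of the first unused $\chi_j$, provided $n_1+\dots+n_j\le k$. Then append the first unused functions $b_{2i}$ until the list has length $Q_k$, as (4.1) permits. Every $\varphi_k$, $\chi_j$ and $b_{2i}$ is eventually used, so the system is complete. ∎

We now define a family of models. Its ingredients are:

- integers $m_k$;
- a partition of the positive integers into consecutive nonempty finite groups $G_1,G_2,\dots$;
- numbers $0\le\pi_r\le4^{-r}$.

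Let $L_r\ge\sum_{k\in G_r}m_k$ be a multiple of $3$. Place disjoint intervals $[x_r,x_r+1]$ and $[y_r,y_r+L_r]$ successively to the right of $[0,2]$, and set
$$f(x)=\pi_0\vartheta(x)+\sum_{r\ge1}\Big\{\pi_r\rho(x-x_r)+\frac{4^{-r}}{L_r}\rho\Big(\frac{x-y_r}{L_r}\Big)\Big\},$$
with $\pi_0>0$ chosen so that $\int f=1$.

Let $\beta$ be the $1$-periodic extension of $b$, and let $J_r=[y_r+L_r/3,\ y_r+2L_r/3]$. Put
$$g(x)=\sum_r\beta'(L_r(x-y_r))1_{J_r}(x),\qquad\omega_r(x)=L_r^{-1}\beta(L_r(x-y_r))1_{J_r}(x).$$
Let $Y=g(X)+\epsilon$, where $\epsilon=\pm1$ is a fair sign independent of $X$.

The functions $f$ and $g$ are smooth and bounded, and $\int f^2|g'|\le C\sum_r16^{-r}$. Conditions (A1) and (A3) hold. Since $f$ is constant on each $J_r$, we have $\delta=0$. Direct integration gives
$$\int f\omega_r=0,\quad\|\omega_r\|_2^2=\frac1{3L_r},\quad E\omega_r(X)^2=\frac{4^{-r}}{3L_r^2},\quad E[Y\omega_r'(X)]=\kappa_04^{-r},$$
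where $\kappa_0=\|b'\|_2^2/3$.

We shall choose orthonormal functions $\zeta_k$, orthogonal to $f$, with $\|\zeta_k'\|_\infty\le Cm_k^{1/2}$. Either $\zeta_k=\vartheta_{\nu_k}$ with distinct $\nu_k=\lfloor m_k^{1/2}\rfloor$, or $\zeta_k$ is smooth and supported in $[x_k,x_k+1]$. For $k\in G_r$ put
$$\varphi_k=2^{-1/2}\zeta_k+m_k^{1/2}\omega_r+v_k .$$
The $v_k$, $k\in G_r$, are linear combinations of finitely many $b_{2i-1}$, with different ones used for each group. They are chosen to have Gram matrix $\frac12I-\theta\theta^{\mathsf T}$, where $\theta_k=(m_k/3L_r)^{1/2}$. This is possible because $|\theta|^2\le1/3$, and it makes the $\varphi_k$ orthonormal.

The summability condition of the Lemma holds because $\int\psi\vartheta_\nu=O(\nu^{-3})$ and the other components have locally finite supports. Also
$$\gamma_k:=E[Y\varphi_k'(X)]=\kappa_04^{-r}m_k^{1/2},\qquad k\in G_r .$$

Suppose that $Q_k=q(N_k)$ satisfies (4.1), and use the basis of the Lemma. Then $\delta_q=0$, and
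$$\hat\delta_{N_k}=-\frac{\sqrt2}{N_k}\sum_{i\le N_k}\tau_k(X_i)+\mathcal R_k,\qquad\tau_k=\sum_{j\le k}\gamma_j\zeta_j,\tag{4.2}$$
where
$$E\mathcal R_k^2\le C\Big(\frac k{N_k}+\frac{m_1+\dots+m_k}{N_k^2}\Big).\tag{4.3}$$
Indeed, the $\chi_j$ contribute to $t_q(X)$ a term with second moment $O(k)$. The $\omega_r$ contribute a term with root mean square at most $C\sum_r8^{-r}$, by the choice of $L_r$. The variable $Yf'(X)$ is bounded, and $R_N$ is controlled by (2.2).

**Theorem 4.** *Let $q(N)\to\infty$. Consider any one of Theorems 1(a), 1(b), 2, 3(a) and 3(b), and suppose that its growth condition fails when $d_N$ is replaced by $q(N)$. For Theorem 2 the growth condition is (2.7). Then there are a distribution, with $Y$ bounded and $f,g\in C^\infty$, and a basis satisfying (1.3), such that all the other assumptions of that theorem hold and its conclusion fails. In cases 1(a) and 1(b), convergence in probability fails.*

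**Proof.** *Case 1(a).* Take $G_k=\{k\}$, $\pi_k=0$ for $k\ge1$, $m_k=(k!)^2N_k$ and $\zeta_k=\vartheta_{\nu_k}$. Since $\limsup q(N)/N=\infty$, we can choose increasing $N_k\ge32^k$ so that (4.1) holds.

Then $\gamma_k/N_k^{1/2}=\kappa_04^{-k}k!\to\infty$ and $\sum_{j<k}\gamma_j=o(\gamma_k)$. By (4.3), $E\mathcal R_k^2=o(\gamma_k^2/N_k)$. The $\zeta_k$ are uniformly bounded and $E\zeta_k(X)^2$ has a positive limit. So $N_k^{1/2}\hat\delta_{N_k}/\gamma_k$ has a nondegenerate normal limit, and $|\hat\delta_{N_k}|\to\infty$ in probability.

*Case 3(a).* Take $G_k=\{k\}$ and
$$m_k=(k!)^2\lceil N_k^{3/4}\rceil,\quad\pi_k=N_k^{-3/4},\quad w_k=N_k^{-1/4},\quad\zeta_k(x)=w_k^{-1/2}b\Big(\frac{x-x_k-1/3}{w_k}\Big).$$
Choose increasing $N_k\ge2^{20k}$ so that (4.1) holds. On the support of $\zeta_k$ we have $f=\pi_k$.

Put $\sigma_k=\gamma_k\pi_k^{1/2}\sim\kappa_04^{-k}k!$. Then $\sum_{j<k}\sigma_j=o(\sigma_k)$, and $E\mathcal R_k^2=o(\sigma_k^2/N_k)$ by (4.3). Since $N_k\pi_kw_k=1$, (4.2) becomes
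$$\frac{N_k^{1/2}\hat\delta_{N_k}}{\sqrt2\,\sigma_k}=-\sum_{i\le N_k}b\Big(\frac{X_i-x_k-1/3}{w_k}\Big)+o_P(1).$$
The characteristic function of the right side tends to $\exp\int_0^1(e^{-itb(x)}-1)\,dx$. This is a nondegenerate compound Poisson law. By the convergence of types theorem, no normalization gives a nondegenerate normal limit.

*Case 2.* By case 1(a) we may assume $q(N)=O(N)$. Then $\lambda_j=2^j/q_j^*$ is bounded away from zero, and $\sum_je^{-K\lambda_j}=\infty$ for every $K$.

Choose $j_1\ge1$ with $q_{j_1}^*\ge4$, and let $j_{k+1}$ be the first $j>j_k$ with $q_j^*\ge8q_{j_k}^*$. For $j_k\le j<j_{k+1}$ we have $\lambda_j\ge2^{j-j_k}\lambda_{j_k}/8$. Hence $\sum_k\exp(-K\lambda_{j_k})=\infty$ for every $K$. By monotonicity in $K$, this remains true along the even $k$ or along the odd $k$.

Keep that subsequence, and in each retained dyadic block choose $N$ maximizing $q(N)$. We obtain $N_k$ and $Q_k=q(N_k)$ with
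$$N_{k+1}\ge2N_k,\qquad Q_{k+1}\ge64Q_k,\qquad\sum_k\exp(-KN_k/Q_k)=\infty\ \text{ for every }K.$$
Take $m_k=\lfloor Q_k/2\rfloor$, $\zeta_k=\vartheta_{\nu_k}$ and $\pi_r=0$ for $r\ge1$. Then (4.1) holds. Choose the groups so that
$$\sum_{k\in G_r}\exp(-r16^rN_k/Q_k)\ge1.\tag{4.4}$$
The bounds in (4.3) are summable, so $\mathcal R_k\to0$ almost surely.

We have $\gamma_{k+1}\ge2\gamma_k$, so $\gamma_k\to\infty$ and $\|\tau_k\|_\infty\le C\gamma_k$. Also $\gamma_k^2/N_k\le C16^{-r}\to0$. Since $\sum_i\vartheta(x+i)^3$ is bounded below, $E\tau_k(X)^2\ge c_0\gamma_k^2$. Define
$$F_k=\Big\{\sum_{N_k/2<i\le N_k}\tau_k(X_i)>2N_k\Big\},\qquad H_k=\Big\{\Big|\sum_{i\le N_k/2}\tau_k(X_i)\Big|\le N_k\Big\}.$$
Chebyshev's inequality gives $P(H_k)\to1$.

For $F_k$ we use Kolmogorov's converse exponential inequality (Stout, 1974, Theorem 5.2.2). It states that a sum $S$ of independent centred variables, each bounded by $L$, with $\operatorname{var}S=s^2$, satisfies $P(S>xs)\ge e^{-x^2}$ when $x$ is large enough and $xL/s$ is small enough. Here $x\asymp N_k^{1/2}/\gamma_k\to\infty$ and $xL/s=O(1/\gamma_k)\to0$. Thus, for large $k\in G_r$,
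$$P(F_k)\ge\exp(-C16^rN_k/Q_k).$$
By (4.4), $\sum P(F_k)=\infty$. The $F_k$ are independent, so almost surely infinitely many occur.

The event $H_k$ is independent of $(F_k,F_{k+1},\dots)$. Decompose a finite union according to the last $F_k$ that occurs, and pass to the limit. This gives
$$P\Big(\bigcup_{k\ge J}(F_k\cap H_k)\Big)\ge\inf_{k\ge J}P(H_k),$$
and the right side tends to $1$ as $J\to\infty$. By (4.2), $\liminf\hat\delta_N\le-\sqrt2$ almost surely, whereas $\delta=0$.

*Cases 1(b) and 3(b).* Let $p=2$ and $p=1$ respectively. Use instead the model $f=\vartheta/\int\vartheta$, $g=0$, $Y=\epsilon$, which satisfies (A1), (A3) and (A4).

For some $\alpha>0$, $q(N)\ge2\alpha^2N^p$ infinitely often. Choose such values $N_k$, and put $\nu_k=\lfloor\alpha N_k^{p/2}\rfloor$, $m_k=\nu_k^2$ and $Q_k=q(N_k)$. Take the $N_k$ so sparse that $Q_{k-1}+k\le m_k/k$. Apply the Lemma with $\varphi_k=\vartheta_{\nu_k}$.

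For $N=N_k$, let $U_1,U_2,U_3$ be $N^{-1/2}$ times the sums of $Y_if'(X_i)$, $Y_i\varphi_k'(X_i)/\nu_k$ and $\varphi_k(X_i)$ respectively. The summands are uniformly bounded and centred. By the Riemann–Lebesgue lemma and the central limit theorem, the $U$'s converge jointly to independent nondegenerate centred normal variables.

Now $t_q=0$. By (2.2), the functions other than $\varphi_k$ contribute $o_P(N\nu_k)$ to $R_N$. The diagonal sum $\sum_iY_i\varphi_k'(X_i)\varphi_k(X_i)$ is $O_P(N^{1/2}\nu_k)$. Hence
$$\hat\delta_N=-2N^{-1/2}U_1-2\nu_kN^{-1}\{U_2U_3+o_P(1)\}.$$
For $p=2$, $\hat\delta_{N_k}$ has a nondegenerate limit. For $p=1$, $N_k^{1/2}\hat\delta_{N_k}$ has a limit with positive fourth cumulant, which is not normal. ∎

## 5. The Legendre basis

Non-normal limits are not confined to specially constructed bases. In this section $X$ takes values in $[-1,1]$, and (1.2) uses the normalized Legendre polynomials $e_l=(l+\frac12)^{1/2}P_l$, $0\le l<q$. In place of (A1)–(A4), assume the following.

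(A5) $f\in C^2[-1,1]$, $g\in C^1[-1,1]$ and $g(\pm1)=0$. The function $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$ is continuous, and $E(|Y|^3\mid X)$ is bounded. The numbers $\kappa_\pm=\sigma(\pm1)f(\pm1)$ are not both zero.

Then (1.1), (2.1) and (2.4) remain valid on $[-1,1]$. By Canuto and Quarteroni (1982, Theorems 2.3 and 2.4), $\|f_q-f\|_2=O(q^{-2})$ and $\|f_q'-f'\|_2=O(q^{-1/2})$. So $u_1$ converges in $L^2$ to a limit $u$ with $4Eu^2=V$. Since $f_q-f$ is orthogonal to all polynomials of degree less than $q$,
$$\delta_q-\delta=2\int(fg)'(f_q-f)=o(q^{-2}).\tag{5.1}$$

Let $k(x,y)=\sum_{l<q}e_l'(x)e_l(y)$. We use the classical identities
$$e_l'=\sum_{j<l,\ l-j\text{ odd}}\{(2j+1)(2l+1)\}^{1/2}e_j,\qquad\int(1-x^2)e_l'(x)^2\,dx=l(l+1).\tag{5.2}$$
They give $\iint k^2\sim q^4/4$ and $\iint(1-x^2)k^2=O(q^3)$.

The Christoffel–Darboux formula reads
$$(x-y)\sum_{l<q}e_l(x)e_l(y)=\frac{q}{(4q^2-1)^{1/2}}\{e_q(x)e_{q-1}(y)-e_{q-1}(x)e_q(y)\}.$$
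Differentiating it in $x$ gives $\iint(x-y)^2k^2=O(q^3)$. Put $S_+=[1-q^{-1/4},1]^2$ and $S_-=-S_+$. The last two estimates imply that the integral of $k^2$ outside $S_+\cup S_-$ is $O(q^{7/2})=o(q^4)$.

Let $W_1,W_2$ be independent white noises on $[-1,1]$, and put
$$U_\pm=\iint_{S_\pm}k(x,y)\,dW_1(x)\,dW_2(y).$$
These two variables are independent. They have the same law, because $k(-x,-y)=-k(x,y)$. They are conditionally centred normal, so their characteristic function is positive. Also $EU_\pm^2\sim q^4/8$.

By (5.2), $U_++U_-$ differs by $o(q^2)$ in $L^2$ from
$$U=\sum_{j<l<q,\ l-j\text{ odd}}\{(2j+1)(2l+1)\}^{1/2}\xi_j\eta_l,$$
where the $\xi_j$ and $\eta_l$ are independent standard normal variables. Given the $\xi_j$, the variable $U/q^2$ is centred normal. Since $\sum_{j<l,\ l-j\text{ odd}}(2j+1)=l(l+1)/2$, its conditional variance has the law of
$$\sum_{l<q}\frac{2l+1}{q^2}\,\mathcal B_{l\bmod2}\Big(\frac{l(l+1)}{2q^2}\Big)^2,$$
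where $\mathcal B_0,\mathcal B_1$ are independent Brownian motions. These Riemann sums converge to $\int_0^{1/2}(\mathcal B_0^2+\mathcal B_1^2)$.

The Cameron–Martin formula states that $E\exp(-\frac{t^2}2\int_0^T\mathcal B_0^2)=(\cosh tT)^{-1/2}$ (Revuz and Yor, 1999, Chapter XI). Therefore
$$E\exp(2itU_\pm/q^2)\to(\cosh t)^{-1/2}.\tag{5.3}$$

**Theorem 5.** *Assume (A5), and let $q=q(N)\to\infty$. Then*
$$E(\hat\delta_N-\delta)^2=\frac{V+o(1)}N+\frac{\kappa_+^2+\kappa_-^2+o(1)}2\cdot\frac{q^4}{N^2}+o(q^{-4}).$$
*In particular, $\hat\delta_N$ is consistent in mean square if and only if $q^2/N\to0$. If $q^2/N\to0$ and $N/q^4\to\lambda\in[0,\infty)$, then $Nq^{-2}(\hat\delta_N-\delta)$ converges to the law with characteristic function*
$$e^{-\lambda Vt^2/2}\,\{\cosh(\kappa_+t)\cosh(\kappa_-t)\}^{-1/2}.$$

**Proof.** *Step 1: the Gaussian form.* Let $\mathbb W$ be an isonormal process on $L^2(P)$, where $P$ is the law of $(X,Y)$. Let $A^*,B^*$ be the coordinatewise images of $A_1,B_1$ under $\mathbb W$. Then
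$$\Gamma=\langle A^*,B^*\rangle-E\langle A^*,B^*\rangle$$
is the double Wiener integral of the kernel $\langle A_1,B_2\rangle$. With $h_{ij}=\langle A_i,B_j\rangle+\langle A_j,B_i\rangle$, its variance is $Eh_{12}^2/2$.

In $L^2(P\otimes P)$ the kernel equals $Y_1k(X_1,X_2)+O(1)$. Since $g(\pm1)=0$, it also equals
$$\{Y_1-g(X_1)\}\,k(X_1,X_2)\,1_{S_+\cup S_-}(X_1,X_2)+o(q^2).$$
Functions of the form $\{Y-g(X)\}\varphi(X)$ are orthogonal to all functions of $X$. So the double integral of the displayed leading term has the law of
$$\iint_{S_+\cup S_-}\sigma(x)\{f(x)f(y)\}^{1/2}k\,dW_1\,dW_2=\kappa_+U_++\kappa_-U_-+o_{L^2}(q^2).$$
That double integral is independent of $\mathbb W(u1_{\{|X|<1-q^{-1/4}\}})$, which tends to $\mathbb W(u)$ in $L^2$.

It follows that $Eh_{12}^2\sim(\kappa_+^2+\kappa_-^2)q^4/4$. By (2.1),
$$\operatorname{var}\hat\delta_N=\frac{4Eu_1^2}N+\frac{2Eh_{12}^2}{N(N-1)},$$
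and together with (5.1) this proves the mean square formula. By (5.3), the variable
$$-2N^{1/2}q^{-2}\,\mathbb W(u_1)-2q^{-2}\Gamma\tag{5.4}$$
has the limit law stated in the theorem.

*Step 2: replacement.* We use Lindeberg's method, as applied to polynomial forms by Rotar' (1979) and to $U$-statistics by Huang et al. (2023). In the expression (2.1) for $Nq^{-2}(\hat\delta_N-\delta_q)$, replace the vectors $(A_i,B_i)$ one at a time by independent Gaussian vectors with the same covariance. The part of the statistic that involves the $i$th vector is linear in it, and equals
$$-2q^{-2}u_i-2H_i,\qquad H_i=\frac{1}{q^2(N-1)}\sum_{j\ne i}h_{ij}.$$

Put $m(x)=\min(x^2,|x|^3)$. Conditional first and second moments are unchanged by the replacement. So Taylor's formula bounds the change in the characteristic function, at a fixed $t$, by
$$C\{Em(q^{-2}u_i)+E|H_i|^3\}$$
plus the same quantity for the Gaussian vector.

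Now $NEm(q^{-2}u_i)\le Nq^{-4}E[u_i^2\min(1,|u_i|/q^2)]\to0$ by uniform integrability, and likewise in the Gaussian case. Conditioning on the other vectors and using Jensen's inequality shows that the Gaussian version of $E|H_i|^3$ is at most a constant times the original one.

It remains to bound $E|H_i|^3$ when the $i$th vector is not Gaussian. We have $|e|\le q$, $|e'|\le Cq^3$ and $\int|e'|^2\le Cq^4$. Hence
$$|B_1|\le Cq,\qquad E|A_1|^2\le Cq^4,\qquad E|A_1|^3\le Cq^7.$$
The conditional mean of $\langle A_1,B_2\rangle^2$ given $Z_1$ is at most $C|A_1|^2$. Its conditional mean given $Z_2$ is at most $Cq^6$ and has expectation at most $Cq^4$. Consequently
$$E\{E(h_{12}^2\mid Z_1)\}^{3/2}\le Cq^7,\qquad E|h_{12}|^3\le CqE|A_1|^3\le Cq^8 .$$
Apply Rosenthal's inequality conditionally on $Z_i$. The terms with a Gaussian $j$th vector are conditionally normal with the same variance. We obtain
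$$NE|H_i|^3\le CN^{-2}q^{-6}(N^{3/2}q^7+Nq^8)=C(qN^{-1/2}+q^2N^{-1})\to0 .$$
So the total error of all $N$ replacements tends to zero.

In the fully Gaussian statistic, write $\sum_{i\ne j}$ as the full double sum minus its diagonal. The centred diagonal contributes a term with variance $O(1/N)$. What remains has the law of (5.4), with $\Gamma$ multiplied by $N/(N-1)$. Finally, $Nq^{-2}(\delta_q-\delta)\to0$ by (5.1). ∎

## 6. Remarks

When $\lambda=0$ and $\kappa_+=\kappa_-=\kappa$, the limit in Theorem 5 has characteristic function $1/\cosh(\kappa t)$. This is the hyperbolic secant law, which is also the law of a multiple of Lévy's stochastic area. In that theorem the whole quadratic fluctuation comes from the two ends of the interval.

Theorems 1–3 cover classical bases excluded by (1.3). The Hermite functions satisfy $e_l'=(l/2)^{1/2}e_{l-1}-((l+1)/2)^{1/2}e_{l+1}$. Combining this with $\|\varphi\|_\infty^2\le\|\varphi\|_2\|\varphi'\|_2$ gives $\sup_x\sum_{l\le q}e_l(x)^2=O(q^{1/2})$, and then $D_q=O(q^{3/2})$. Under (A1) and (A2), the Hermite estimator is therefore consistent for $q(N)=O(N^{2/3})$. If (A3) also holds, it is asymptotically normal about its mean for $q(N)=O(N^{1/2})$.

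Theorem 4 concerns the whole class of admissible distributions and bases, and a particular pair may allow faster growth. In Theorem 3, $E\hat\delta_N$ can be replaced by $\delta$ whenever $E[Y\{f_q'(X)-f'(X)\}]=o(N^{-1/2})$. This requires a rate of approximation, which (A2) does not supply.
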